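# Worst-Case Kurdyka–Łojasiewicz Exponents and Block Coordinate Descent Rates for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Yin bounded the convergence rate of their alternating proximal gradient method for nonnegative matrix factorization (NMF) in terms of a Kurdyka–Łojasiewicz exponent $\theta<1$, which they left undetermined. We show that for $n\times n$ matrices and inner dimension $r$, the worst value of $1/(1-\theta)$ is $n^{\Theta(r^2)}$ whenever $r\ge2$ and $n\ge r^4$. For $r=1$ it is $4$. The upper bound holds at every feasible point and replaces a general bound that is exponential in $rn$. The lower bound comes from explicit matrices, at a local minimizer for $r=2$ and at a global minimizer for $r\ge7$. On these matrices the Xu–Yin rate is attained, with or without extrapolation, from a positive fraction of the initial points near the minimizer. For example, for each odd $n\ge5$ there is an $n\times n$ instance with $r=2$ on which these runs have error of order exactly $k^{-1/(n-1)}$.

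**Key words.** nonnegative matrix factorization, block coordinate descent, Kurdyka–Łojasiewicz exponent, lower bound, quadratic maps

**AMS subject classifications.** 15A23, 14P10, 65K05, 90C26

## 1. Introduction

The subject of this paper is the NMF problem

$$\min_{W\in\mathbb R_+^{m\times r},\ H\in\mathbb R_+^{r\times n}} f(W,H)\equiv\tfrac12\|M-WH\|^2, \tag{1.1}$$

where $M\ge0$ is given and $\|\cdot\|$ is the Frobenius norm. We call $r$ the rank of the problem and write $x=(W,H)$. Let $F$ be $f$ plus the indicator function of the nonnegative orthant, and put $\sigma(x)=\operatorname{dist}(0,\partial F(x))$.

The *Kurdyka–Łojasiewicz (KL) exponent* at a feasible point $\bar x$ is the infimum of the $\theta\in[0,1)$ for which

$$|f(x)-f(\bar x)|^\theta=O(\sigma(x))\quad\text{for feasible $x$ near $\bar x$ with } f(x)\ne f(\bar x). \tag{1.2}$$

Let $\kappa(n,r)$ be the supremum of $1/(1-\theta)$, where $\theta$ ranges over the KL exponents of all rank-$r$ problems (1.1) whose matrix has at most $n$ rows and $n$ columns.

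The method we study is the block prox-linear scheme of Xu and Yin [21].

---

**Algorithm 1.** Alternating proximal gradient method for (1.1).

Choose $x^{-1}=x^0\ge0$. For $k=1,2,\dots$, set

$$\begin{aligned}
\hat W&=W^{k-1}+\omega_1^k(W^{k-1}-W^{k-2}), & W^k&=\max\big(0,\ \hat W-\nabla_Wf(\hat W,H^{k-1})/L_1^k\big),\\
\hat H&=H^{k-1}+\omega_2^k(H^{k-1}-H^{k-2}), & H^k&=\max\big(0,\ \hat H-\nabla_Hf(W^k,\hat H)/L_2^k\big).
\end{aligned}$$

---

With the parameters of [21], a bounded run whose $L_i^k$ stay away from zero converges to a critical point. If (1.2) holds there with $\theta\in(\frac12,1)$, the error is $O(k^{-(1-\theta)/(2\theta-1)})$ [21, Theorems 2.9 and 3.1]. Estimates of this form originate in [1] and also hold for the PALM method [6]. Their strength depends on how close $\theta$ can be to one.

Without sign constraints, the exponent at a global minimizer is at most $3/4$ for matrices of any size, as Josz and Ouyang showed [13]. At exact factorizations into $L$ unconstrained factors, the worst exponent is $1-1/(2L)$ [9], again independent of the size. For (1.1), the best general upper bounds we know come from effective Łojasiewicz inequalities. Applying that of D'Acunto and Kurdyka [7] on each face of the orthant gives $\kappa(n,r)\le4\cdot9^{2rn-1}$.

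In the other direction, the closest earlier example is due to Krone and Kubjas [16]. They give an exact NMF of rank four that is locally rigid but not infinitesimally rigid. Espig and Khachatryan [10] exhibit sublinear convergence of alternating least squares for a tensor. Vandaele [20] proves that rank-two NMF is strongly NP-hard, which concerns global search and gives no local rate.

### 1.1. Contributions

We prove that, for an absolute constant $C$,

$$n^{r^2/245}\le\kappa(n,r)\le n^{Cr^2}\qquad(r\ge2,\ n\ge r^4),$$

whereas $\kappa(n,1)=4$. The lower bound rests on two families of instances.

- For $r=2$ and odd $n\ge5$, an $n\times n$ matrix has a local minimizer with exponent $1-1/(n+1)$.
- For $r\ge7$ and $d\ge2$, a positive matrix of size at most $r^3d$ has a global minimizer with exponent $1-1/(2d^J)$, where $J=\lfloor(r-5)^2/4\rfloor$.

For both families we find the exact order of convergence of Algorithm 1 from a cone of initial points at the minimizer. It equals the bound of [21]. Thus that bound cannot be replaced by $O(k^{-c})$ with $c>0$ independent of the matrix size, even at rank two. These are worst-case statements and make no claim about random data or random initialization.

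### 1.2. Related constructions

Our upper bound adapts the reduction of variables that Barvinok [2] and Grigoriev and Pasechnik [12] developed for systems of few quadratic equations. The rank-two family uses the classical Padé approximants of the sign function [14].

The second family uses the nested polytope description of NMF [11], the matrix $((i-j)^2)$ studied in [4], and the chain $z_{j+1}=z_j^d$ familiar from lower bounds for Łojasiewicz exponents [15]. Polynomial systems have been encoded in exact NMF [19] and in nested polytopes [8], with a rank that grows with the system. Here the rank stays fixed while the degree grows, and the nonzero residual is used to confine $W$ to a prescribed subspace.

### 1.3. Organization

Section 2 gives the upper bound and a condition under which the rate of Algorithm 1 is known exactly. Section 3 constructs instances satisfying that condition. Section 4 concludes, and Appendix A contains two longer proofs.

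## 2. Convergence analysis

We allow any parameters, possibly chosen adaptively, that satisfy the following assumption. Here $\|\cdot\|_2$ is the spectral norm.

**Assumption 1.** For some $\Lambda\ge1$ and $0\le\delta<1$,

$$\|H^{k-1}\|_2^2\le L_1^k\le\Lambda\|H^{k-1}\|_2^2,\qquad \|W^k\|_2^2\le L_2^k\le\Lambda\|W^k\|_2^2,$$

and $0\le\omega_i^k\le\min\big(1,\delta\sqrt{L_i^{k-1}/L_i^k}\big)$ for $k\ge2$.

*Remark 2.1.* This covers Algorithm 2 of [21] for matrices, since a restarted iteration is one with $\omega_1^k=\omega_2^k=0$. It also covers the method without extrapolation.

Constants in $O(\cdot)$ may depend on the instance and on $\Lambda,\delta$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

### 2.1. Preliminary result

Fix a feasible $\bar x=(\bar W,\bar H)$ with $\bar W\neq0$ and $\bar H\ne0$, and put $E=f-f(\bar x)$. The objective is unchanged if column $l$ of $W$ is multiplied, and row $l$ of $H$ divided, by a positive number.

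A *normalization* removes this freedom. It consists, for each $l$, of one linear equation with nonzero right-hand side, satisfied by $\bar x$, on either column $l$ of $W$ or row $l$ of $H$. Every $x$ near $\bar x$ has a unique normalized rescaling $\pi(x)$. The map $\pi$ is smooth, preserves $E$ and feasibility, and changes $\sigma$ by a bounded factor. Put

$$\rho(x)=\|\pi(x)-\bar x\|.$$

**Definition 2.1.** Let $p>2$ be an integer. A local minimizer $\bar x$ is a *valley point of order $p$* if there are a normalization and a $C^1$ curve $\gamma(t)$, $|t|\le t_0$, with the following properties.

- **(V0)** Each $\gamma(t)$ is feasible, is normalized, and has the same support as $\bar x$. Also $\gamma(0)=\bar x$ and $v:=\gamma'(0)\ne0$.
- **(V1)** $E(\gamma(t))=O(|t|^p)$.
- **(V2)** For each normalized feasible $x$ near $\bar x$, there is a $t$ with $\|x-\gamma(t)\|^2+|t|^p=O(E(x))$.

At such a point let $\mathcal H=\nabla^2f(\bar x)$ and $Z=\{i:\nabla_if(\bar x)>0\}$. By local minimality, $\nabla f(\bar x)$ vanishes outside $Z$, $\bar x$ vanishes on $Z$, and

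$$\langle y,\mathcal Hy\rangle\ge0\quad\text{on}\quad\mathcal K=\{y:\ y_Z=0,\ y_i\ge0\text{ whenever }\bar x_i=0\}. \tag{2.1}$$

By (V0) and (V1), $\langle v,\mathcal Hv\rangle=0$. Since $e_i+sv\in\mathcal K$ for all $i\notin Z$ and $s\in\mathbb R$, it follows that

$$(\mathcal Hv)_i=0\qquad(i\notin Z). \tag{2.2}$$

**Lemma 2.2.** *For feasible $x$ near a valley point of order $p$,*

$$\text{(a)}\ \ \rho^p=O(E),\qquad\text{(b)}\ \ E=O(\sigma^2+\rho^p),\qquad\text{(c)}\ \ E^{1-1/p}=O(\sigma).$$

*Proof.* We may assume that $x$ is normalized and that $\|\gamma(t)-\bar x\|\asymp|t|$. Part (a) follows from (V2).

If $x_Z\ne0$, then $\sigma(x)$ is bounded away from zero and (b) is trivial. Otherwise, let $\gamma(t)$ be a point of the curve nearest to $x$, and put $y=x-\gamma(t)$. Then $y\in\mathcal K$, $\|y\|^2=O(E(x))$, and $|t|=O(\rho(x))$. Since $\gamma(t)$ is feasible, $\langle\nabla f(x),y\rangle\le\sigma(x)\|y\|$. Taylor's formula at $x$ and (2.1) give

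$$E(\gamma(t))\ge E(x)-\sigma(x)\|y\|-o(1)\|y\|^2\qquad(x\to\bar x).$$

Thus $E\le O(\rho^p)+O(\sigma\sqrt E)+o(E)$, which proves (b).

The passage from (a) to (c) is known in related settings [18, 13], and we include the argument. Suppose (c) fails. The curve selection lemma [5] gives an analytic arc $x(s)\to\bar x$ of normalized feasible points along which $E>0$ and $\sigma/E^{1-1/p}\to0$ as $s\downarrow0$. Write $\|x(s)-\bar x\|\asymp s^a$ and $E(x(s))\asymp s^b$. By (a), $b\le pa$. The support of $x(s)$ is constant for small $s>0$, so $\frac{d}{ds}E(x(s))\le\sigma(x(s))\|x'(s)\|$. Hence $E^{1-1/p}=O(s^{b-a})=O(\sigma)$, a contradiction. ∎

### 2.2. Kurdyka–Łojasiewicz inequality

The upper bound uses the fact that $f$ depends on $x$ through few quadratic forms. The next lemma is proved in Appendix A.

**Lemma 2.3.** *There is an absolute constant $C_0$ with the following property. Let $g=\varphi(q_1,\dots,q_s)$, where the $q_i$ are quadratic forms on $\mathbb R^N$ and $\varphi$ is a polynomial of degree at most two. Put $P=(2N)^{C_0s}$. On every ball, $|g|^{1-1/P}=O(\|\nabla g\|)$ at all points where $|g|$ is sufficiently small.*

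**Theorem 2.4 (upper bound).** *For an absolute constant $C_1$ and all $n,r\ge1$, we have $\kappa(n,r)\le(4rn)^{C_1r^2}$. Moreover, $\kappa(n,1)=4$.*

*Proof.* Let $f_S$ be the restriction of $f$ to the vectors supported in $S$. If $x\geq0$ has support $S$, then $\sigma(x)\ge\|\nabla f_S(x)\|$. It therefore suffices to treat the finitely many polynomials $f_S$. Now

$$f=\tfrac12\|M\|^2-\langle M,WH\rangle+\tfrac12\langle W^\top W,HH^\top\rangle$$

is a quadratic polynomial in $r^2+r+1$ quadratic forms. Lemma 2.3, applied to $f_S-f(\bar x)$ with $N\le2rn$, gives the first claim.

For $r=1$, up to a constant, $f_S$ equals $g(w,h)=\lambda/2-w^\top M'h$, where $M'$ is a submatrix of $M$ and $\lambda=\|w\|^2\|h\|^2$. Put $e=\|\nabla g\|$. Use singular bases of $M'$, with singular values $s_j$, and set missing coordinates and singular values to zero. Locally,

$$\|h\|^2w_j-s_jh_j=O(e),\qquad\|w\|^2h_j-s_jw_j=O(e),$$

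and so $(\lambda-s_j^2)(w_j,h_j)=O(e)$. Only critical points of $g$ need attention.

Near a critical point with $\lambda=0$, we get $w^\top M'h=O(e^2)$. Also $\lambda-w^\top M'h=\langle w,\nabla_wg\rangle=\langle h,\nabla_hg\rangle\le e\lambda^{1/4}$. Hence $g=O(e^{4/3})$.

Near a critical point with $\lambda=s^2>0$, let $w',h'$ collect the coordinates with $s_j=s$. The other coordinates are $O(e)$, and so are $\lambda-s^2$ and $h'-\|h\|^2w'/s$. Therefore

$$g+\tfrac12s^2=\tfrac12(\sqrt\lambda-s)^2+s\big(\|w'\|\|h'\|-\langle w',h'\rangle\big)+O(e^2)=O(e^2).$$

Thus $\theta\le3/4$. Equality holds at the origin for the $1\times1$ matrix $M=0$. ∎

### 2.3. Exact rate of convergence

A large KL exponent does not by itself show that a method is slow. At a valley point it does, by the next theorem, which is also proved in Appendix A.

**Theorem 2.5 (exact rate).** *Let $\bar x$ be a valley point of order $p$. Its KL exponent is $1-1/p$. Moreover, given $\Lambda$ and $\delta$, there is an $\eta>0$ such that every run of Algorithm 1 satisfying Assumption 1 and starting in*

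$$\mathcal C=\{\bar x+tv+y\ge0:\ 0<t<\eta^2,\ \|y\|<\eta t\}$$

*converges to a rescaling $x^\infty$ of $\bar x$. As $k\to\infty$,*

$$\|x^k-x^\infty\|\asymp\rho(x^k)\asymp k^{-1/(p-2)},\qquad f(x^k)-f(\bar x)\asymp k^{-p/(p-2)}.$$

*Remark 2.2.* For small $t$, every $y\ge0$ with $\|y\|<\eta t$ is allowed. Hence $\mathcal C$ fills at least a fixed positive fraction of the volume of every small ball about $\bar x$.

## 3. Slow instances of nonnegative matrix factorization

We now construct valley points of high order. Auxiliary symbols are local to each subsection.

### 3.1. Instances of rank two

Let $n=2d+1\ge5$. Define

$$P(t)=\frac{(1+t)^n-(1-t)^n}{2t},\qquad R(t)=\frac{(1+t)^n+(1-t)^n}{2P(t)}=t+\frac{(1-t)^n}{P(t)}.$$

The even rational function $R(t)=t\coth(n\operatorname{artanh}t)$ tends to $n$ at infinity. Its poles $t_*=\pm i\tan(j\pi/n)$, $1\le j\le d$, are simple, with residues $t_*(1-t_*^2)/n$. Therefore

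$$2R(t)=2n-\sum_{j=1}^d\frac{c_j^2}{t^2+a_j},\qquad a_j=\tan^2\frac{j\pi}n,\qquad c_j=2\sqrt{\frac{a_j(1+a_j)}n}.$$

Put $z_j(t)=c_j/(t^2+a_j)>0$. Differentiation gives

$$\|z(t)\|^2=R'(t)/t=1/t+O(|t-1|^{n-1}). \tag{3.1}$$

For $\zeta\in\mathbb R^d$ let $q(\zeta)=2n-2\sum_jc_j\zeta_j+\sum_ja_j\zeta_j^2$. Completing the squares in $q(\zeta)+t^2\|\zeta\|^2$ shows that, for $t=\|\zeta\|^{-2}$,

$$q(\zeta)=t+\frac{2(1-t)^n}{P(t)}+\sum_j(t^2+a_j)(\zeta_j-z_j(t))^2. \tag{3.2}$$

For small $\varepsilon>0$, the implicit function theorem gives a solution $\lambda=1+O(\varepsilon^2)$ of

$$\lambda=1+2n\varepsilon^2+\varepsilon^6\sum_j\frac{c_j^2}{\lambda-\varepsilon^4a_j}.$$

Let $\Delta=\operatorname{diag}\big(\sqrt{\lambda-\varepsilon^4a_j}\big)$, $b=\varepsilon^3\Delta^{-1}c$, and $N=[\,b\ \ \Delta\,]$. Expanding both sides shows that

$$\|Ny\|^2=\lambda\|y\|^2-\varepsilon^2-\varepsilon^4q(\zeta)\qquad\text{for }y=(\varepsilon,\zeta). \tag{3.3}$$

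The instance, with blocks of sizes $d,1,d$, is

$$M=\begin{pmatrix}\Delta&0&0\\ b^\top&1+2\varepsilon^2&0\\0&b&\Delta\end{pmatrix}. \tag{3.4}$$

**Theorem 3.1 (rank two).** *For odd $n\ge5$ and all sufficiently small $\varepsilon>0$, problem (1.1) with $r=2$ and the matrix (3.4) has a valley point of order $n+1$.*

*Proof.* Consider the points

$$W=\begin{pmatrix}\zeta'&0\\ \varepsilon&\tau\\0&\xi\end{pmatrix},\qquad H=\begin{pmatrix}\xi'^\top&\tau'&0\\0&\varepsilon&\zeta^\top\end{pmatrix}. \tag{3.5}$$

The two entries equal to $\varepsilon$ form the normalization. Put $y=(\varepsilon,\zeta)$ and $t=\|\zeta\|^{-2}$, and define $y',t'$ in the same way. Let $\gamma(s)$ be given by

$$\zeta=z(1+s),\quad\zeta'=z(1-s),\quad\tau=\varepsilon(1+s),\quad\tau'=\varepsilon(1-s),\quad\xi=\frac{Ny}{\|y\|^2},\quad\xi'=\frac{Ny'}{\|y'\|^2}.$$

Set $\bar x=\gamma(0)$. All these entries are positive for small $s$, so (V0) holds.

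At $\bar x$, the partial gradients of $f$ on the four zero blocks of (3.5) are $\varepsilon^2\zeta$ (twice) and $\varepsilon(\varepsilon\xi-b)$ (twice). As $\varepsilon\to0$, we have $\xi\to z(1)>0$ and $b=O(\varepsilon^3)$. Fix $\varepsilon$ so small that these gradients are positive.

If $x$ is a normalized feasible point near $\bar x$ and $\tilde x$ is obtained by setting those four blocks to zero, then $E(x)\ge E(\tilde x)+c_0\|x-\tilde x\|$ for some $c_0>0$. It thus suffices to verify local minimality and (V2) for points of the form (3.5).

For such points,

$$2f=\|N-\xi y^\top\|^2+\|N-\xi'y'^\top\|^2+\frac{\tau^2}t+\frac{\tau'^2}{t'}+\big(\varepsilon(\tau+\tau')-1-2\varepsilon^2\big)^2.$$

Complete the squares in $\xi$ and $\xi'$, and use (3.2), (3.3), and the identities

$$\frac{\varepsilon^2+\varepsilon^4t}{\|y\|^2}=\varepsilon^2t,\qquad\varepsilon^2t+\frac{\tau^2}t=2\varepsilon\tau+\frac{(\tau-\varepsilon t)^2}t.$$

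The result is

$$2E=\Sigma+\phi(t)+\phi(t'),\qquad\Sigma=\varepsilon^2(\tau+\tau'-2\varepsilon)^2+S+S', \tag{3.6}$$

where $S'$ is the primed version of

$$S=\|y\|^2\Big\|\xi-\frac{Ny}{\|y\|^2}\Big\|^2+\frac{(\tau-\varepsilon t)^2}t+\frac{\varepsilon^4}{\|y\|^2}\sum_j(t^2+a_j)(\zeta_j-z_j(t))^2,$$

and

$$\phi(t)=(1-t)^n\chi(t),\qquad\chi(t)=\frac{2\varepsilon^4t}{(1+\varepsilon^2t)P(t)}.$$

There is no additive constant in (3.6), since $t=t'=1$ and $\Sigma=0$ at $\bar x$.

The logarithmic derivative of $\chi$ at $1$ is $(1+\varepsilon^2)^{-1}+1-n/2<0$. As $n$ is odd,

$$\phi(1+s)+\phi(1-s)=s^n\big(\chi(1-s)-\chi(1+s)\big)=(c_*+o(1))s^{n+1}$$

with $c_*>0$. Take $s=t-1$. The terms of $\Sigma$ give $t'=1-s+O(\sqrt\Sigma)$. Since $n>3$,

$$\phi(t')-\phi(1-s)=O\big(\sqrt\Sigma\,(|s|+\sqrt\Sigma)^{n-1}\big)=o(\Sigma+s^{n+1}).$$

Consequently $E\geq0$ and $E\asymp\Sigma+(t-1)^{n+1}$ near $\bar x$. The terms of $\Sigma$ also give $\|x-\gamma(t-1)\|^2=O(\Sigma)$. This proves local minimality and (V2).

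Finally, at $\gamma(s)$, (3.1) gives $t=1+s+O(|s|^{n-1})$ and $t'=1-s+O(|s|^{n-1})$. Hence $\Sigma=O(s^{2n-2})$, and (V1) follows. ∎

### 3.2. Instances of higher rank

Fix $r\ge7$ and $d\ge2$. Put

$$h=\Big\lfloor\frac{r-5}2\Big\rfloor,\qquad J=h(r-5-h)=\Big\lfloor\frac{(r-5)^2}4\Big\rfloor,\qquad\nu=J(d-1),\qquad D=r+2\nu.$$

The construction has three steps. Lemma 3.2 encodes the computation of $t^{d^J}$ by linear equations on the columns of a matrix, together with a condition on its range. Lemma 3.3 enforces the equations by inequalities. Theorem 3.4 turns these conditions into an NMF problem.

For $1\le\alpha\le\nu$ let $j(\alpha)=\lceil\alpha/(d-1)\rceil$, and let $\alpha_j=(j-1)(d-1)+1$. Define monomials in $t$ by

$$z_1=t,\qquad z_{\alpha+1}=z_\alpha\,z_{\alpha_{j(\alpha)}}\quad(1\le\alpha\le\nu). \tag{3.7}$$

Then $z_{\alpha_{j+1}}=z_{\alpha_j}^d$, so $z_{\nu+1}=t^{d^J}$.

Index the coordinates of $\mathbb R^r$ by $0,\dots,r-1$. Define $\Omega\in\mathbb R^{r\times r}$ and $G\in\mathbb R^{(h+1)\times r}$ by

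$$\Omega_{ll'}=(l-l')^2,\qquad G_{il}=(-1)^l\binom{r-1}l\prod_{0\le i'\le h,\ i'\ne i}(l-i')\quad(0\le i\le h).$$

We have $G_{il}=0$ exactly when $l\le h$ and $l\ne i$, so $G$ has full row rank. A finite difference of order $r-1$ annihilates polynomials of degree at most $h+2$. Hence, with $G^+=G^\top(GG^\top)^{-1}$,

$$G\Omega=0,\qquad G\mathbf 1=0,\qquad\Omega G^+=0,\qquad\mathbf 1^\top G^+=0. \tag{3.8}$$

Since $\mathbf 1\in\ker G$, this kernel has a basis of positive rational vectors. Let $B'$ have them as columns, and put $B=[\,\Omega\ \ B'\,]$. Then $\operatorname{range}B=\ker G$.

Enumerate $\{1,\dots,h\}\times\{h+2,\dots,r-4\}$ as $(i_j,l_j)$, $1\le j\le J$. Let $C_j\in\mathbb R^{(h+1)\times r}$ have entry $1$ at $(i_j,l_j)$ and zeros elsewhere, except in the last three entries of row $i_j$. Choose those three so that $C_j\Omega=0$. This is a nonsingular Vandermonde system, because the columns of $\Omega$ are values of quadratic polynomials.

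For each $l$, let $\mathcal U_l$ be the space of pairs $(u,v)\in\mathbb R^\nu\times\mathbb R^\nu$ that satisfy the following conditions for every $\alpha$. Here $j=j(\alpha)$, $i=i_j$, and $u_{\nu+1}=0$.

$$\begin{aligned}
&\text{(U1)}&&u_\alpha=0\ \text{ if }1\le l\le h;\qquad v_\alpha=0\ \text{ if }l\le h\text{ and }l\ne i;\\
&\text{(U2)}&&G_{0l}v_\alpha=G_{il}u_\alpha\ \text{ if }l=h+1;\\
&\text{(U3)}&&G_{0l}v_\alpha=G_{il}u_\alpha+u_{\alpha+1}\ \text{ if }l=l_j.
\end{aligned}$$

Put $c_l(u)=0$ for $l\le h$ and $c_l(u)=G_{0l}^{-1}\sum_ju_{\alpha_j}C_je_l$ for $l>h$. Define

$$\mathcal V_l=\{(G^+c_l(u),u,v):(u,v)\in\mathcal U_l\}\subset\mathbb R^D.$$

Write a $D\times r$ matrix as $X=[T;U;V]$, stacked in blocks of $r,\nu,\nu$ rows, and let $\bar X=[I;0;0]$. Call $X$ *admissible* if $(X-\bar X)e_l\in\mathcal V_l$ for every $l$. For $X$ near $\bar X$ put

$$\operatorname{res}X=\big\|[U;V]\,T^{-1}B\big\|.$$

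**Lemma 3.2.** *There is a polynomial curve $X(t)$ of admissible matrices with*

$$X(0)=\bar X,\qquad X'(0)\ne0,\qquad T(t)\Omega=\Omega,\qquad\operatorname{res}X(t)=O(|t|^{d^J}).$$

*For every admissible $X$ near $\bar X$ there is a $t$ with $\|X-X(t)\|+|t|^{d^J}=O(\operatorname{res}X)$.*

*Proof.* Let $C(t)=\sum_jz_{\alpha_j}C_j$ and $T(t)=I+G^+C(t)$. Then $T(t)\Omega=\Omega$ and $GT(t)=G+C(t)$. Let row $\alpha$ of $U(t)$ be $z_\alpha$ times row $0$ of $G+C(t)$, which is row $0$ of $G$. Let row $\alpha$ of $V(t)$ be $z_\alpha$ times row $i_{j(\alpha)}$ of $G+C(t)$.

Since $GB=0$, this matrix has zero residual. Conditions (U1), (U2), and $c_l(U(t)e_l)=C(t)e_l$ hold by construction. By (3.7), (U3) holds for $\alpha<\nu$. Subtracting $t^{d^J}$ from entry $(\nu,l_J)$ of $V(t)$ makes it hold for $\alpha=\nu$ and gives the required curve.

Conversely, let $X$ be admissible and close to $\bar X$, and put $\varepsilon=\operatorname{res}X$. Then $T=I+G^+C$, where $Ce_l=c_l(Ue_l)$. Row $0$ and columns $0,\dots,h+1$ of $C$ vanish. Since $\operatorname{range}B=\ker G$, there is a small matrix $Y$ with

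$$[U;V]=YGT+O(\varepsilon)=Y(G+C)+O(\varepsilon).$$

The first $h+1$ columns of $G+C$ form a fixed invertible diagonal matrix. By (U1), up to $O(\varepsilon)$, row $\alpha$ of $U$ is therefore a multiple $\zeta_\alpha$ of row $0$ of $G$. Likewise, row $\alpha$ of $V$ is a multiple $\zeta_\alpha'$ of row $i_{j(\alpha)}$ of $G+C$.

Condition (U2) gives $\zeta_\alpha'=\zeta_\alpha+O(\varepsilon)$. The definition of $c_l$ gives $C=\sum_j\zeta_{\alpha_j}C_j+O(\varepsilon)$. Condition (U3) now reads

$$\zeta_{\alpha+1}=\zeta_\alpha\,\zeta_{\alpha_{j(\alpha)}}+O(\varepsilon),\qquad\zeta_{\nu+1}=0.$$

With $t=\zeta_1$, induction yields $\zeta_\alpha=z_\alpha(t)+O(\varepsilon)$ for all $\alpha\le\nu+1$. Hence $t^{d^J}=O(\varepsilon)$ and $X=X(t)+O(\varepsilon)$. ∎

Let $\mathcal E_l=\mathbb R\bar Xe_l+\mathcal V_l$, and let $P_l$ be the orthogonal projector onto $\mathcal E_l^\perp$. Let $A$ be the matrix with the $m=2rD$ rows

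$$(\bar X\Omega e_l)^\top\pm\tfrac12e_b^\top P_l,\qquad0\le l<r,\quad1\le b\le D. \tag{3.9}$$

By (3.8) and $\Omega_{ll}=0$, the rows with index $l$ vanish on $\mathcal E_l$. On $\bar Xe_{l'}$ with $l'\ne l$, they are at least $1/2$. Thus $\bar W=A\bar X$ is nonnegative, with exactly one zero in each row.

The matrix $A$ has full column rank. Indeed, $Ay=0$ implies $y\in\mathcal E_0\cap\mathcal E_1$. By (U1), vectors in these two spaces have the forms $(se_0,u,0)$ and $(se_1,0,v)$, so $y=0$.

**Lemma 3.3.** *Let $X$ be sufficiently close to $\bar X$, and let $\varepsilon\ge0$. Suppose that $\mathbf 1^\top T=\mathbf 1^\top$, that all entries of $AX$ are at least $-\varepsilon$, and that $\operatorname{tr}(T^{-1}\Omega)\ge-\varepsilon$. Then $X$ is within $O(\varepsilon)$ of an admissible matrix.*

*Proof.* Put $\xi=\sum_l\|P_lXe_l\|_\infty$. The projection of $Xe_l$ onto $\mathcal E_l$ lies in $s_l\bar Xe_l+\mathcal V_l$ for some $s_l$. From $\mathbf 1^\top T=\mathbf 1^\top$ and (3.8) we get $s_l=1+O(\xi)$. Thus $X$ is within $O(\xi)$ of an admissible matrix. By (3.8) again, $N:=\Omega(T-I)=O(\xi)$.

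The rows (3.9) give $(\Omega T)_{ll}\ge\frac12\|P_lXe_l\|_\infty-\varepsilon$. Since $\operatorname{tr}\Omega=0$, we have $\operatorname{tr}N\ge\xi/2-r\varepsilon$. On the other hand,

$$\operatorname{tr}(T^{-1}N)=\operatorname{tr}\Omega-\operatorname{tr}(T^{-1}\Omega)\le\varepsilon.$$

For $X$ close enough to $\bar X$, it follows that $\operatorname{tr}N\le\varepsilon+\|T^{-1}-I\|\|N\|\le\varepsilon+\xi/4$. Therefore $\xi\le4(r+1)\varepsilon$. ∎

Let $\Pi=AA^+$, where $+$ denotes the pseudoinverse, and let $w=\bar W\mathbf 1>0$. For a small rational $\mu>0$, define

$$M'=ww^\top+\mu\Pi,\qquad M=[\,\bar WB\ \ M'\,],\qquad\bar H=\bar W^+M=[\,B\ \ \ \mathbf 1w^\top+\mu\bar W^+\,]. \tag{3.10}$$

Choose $\mu$ so that $M'$ and the second block of $\bar H$ are positive. The block $\bar WB$ is also positive, because rows of $\bar W$ and columns of $B$ have at most one zero each. Both dimensions of $M$ are at most $2r(D+1)\le r^3d$.

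**Theorem 3.4 (higher rank).** *For $r\ge7$, $d\ge2$, and the positive rational matrix $M$ in (3.10), the point $(\bar W,\bar H)$ is a global minimizer of (1.1) and a valley point of order $2d^J$.*

*Proof.* Given $(W,H)$, let $Q$ be the orthogonal projector onto an $r$-dimensional space containing the range of $W$. We have

$$M'M'^\top=(\|w\|^2+2\mu)ww^\top+\mu^2\Pi,\qquad\operatorname{tr}\big((I-Q)\Pi\big)=D-r+\|(I-\Pi)Q\|^2.$$

Split $H=[\,Y\ \ Y'\,]$ in the same way as $M$. Pythagoras' theorem, applied to the second block, gives

$$\begin{aligned}
2f-\mu^2(D-r)={}&\|\bar WB-WY\|^2+(\|w\|^2+2\mu)\|(I-Q)w\|^2\\
&+\mu^2\|(I-\Pi)Q\|^2+\|QM'-WY'\|^2.
\end{aligned}\tag{3.11}$$

All four terms vanish at $(\bar W,\bar H)$. This point is therefore a global minimizer, and (3.11) equals $2E$. Write $A^+W=X=[T;U;V]$, and take $\mathbf 1^\top T=\mathbf 1^\top$ as the normalization.

Define $\gamma(t)$ by

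$$W(t)=AX(t),\qquad H(t)=[\,T(t)^{-1}B\ \ \ W(t)^+M'\,].$$

The zeros of $\bar W$ persist because $X(t)e_l\in\mathcal E_l$. Those of $\bar H$ persist because $T(t)^{-1}\Omega=\Omega$. Together with (3.8), this gives (V0).

Along $\gamma$, the last two terms of (3.11) vanish, and the first is $O((\operatorname{res}X(t))^2)$. The second is bounded by a multiple of the first, since $w\in\operatorname{range}(\bar WB)$ and $(I-Q)W=0$. This proves (V1).

Now let $(W,H)$ be normalized, feasible, and close to $(\bar W,\bar H)$. Put $\varepsilon=\sqrt E$. By (3.11),

$$W-AX=(I-\Pi)QW=O(\varepsilon),\qquad XY-\bar XB=O(\varepsilon),\qquad Y'=W^+M'+O(\varepsilon).$$

The middle relation gives $Y=T^{-1}B+O(\varepsilon)$ and $\operatorname{res}X=O(\varepsilon)$. Since $W,Y\ge0$, the hypotheses of Lemma 3.3 hold with $O(\varepsilon)$ in place of $\varepsilon$.

Hence $X$ is within $O(\varepsilon)$ of an admissible matrix, whose residual is also $O(\varepsilon)$. Lemma 3.2 provides a $t$ with $\|X-X(t)\|+|t|^{d^J}=O(\varepsilon)$. The relations above then give $(W,H)=\gamma(t)+O(\varepsilon)$, which proves (V2). ∎

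### 3.3. Convergence results

Combining the constructions with section 2 gives the main result.

**Theorem 3.5.** *There is an absolute constant $C$ such that the following hold.*

1. *For $r\ge2$ and $n\ge r^4$, we have $n^{r^2/245}\le\kappa(n,r)\le n^{Cr^2}$.*
2. *For $r=2$ and odd $n\ge5$, there is an $n\times n$ instance with a local minimizer of exponent $1-1/(n+1)$. Under Assumption 1, runs starting in its cone $\mathcal C$ satisfy $\|x^k-x^\infty\|\asymp k^{-1/(n-1)}$.*
3. *For $r\ge7$ and $n\ge2r^3$, let $p=2\lfloor n/r^3\rfloor^{\lfloor(r-5)^2/4\rfloor}$. There is a positive instance of size at most $n\times n$ with a global minimizer of exponent $1-1/p$. Under Assumption 1, runs starting in its cone $\mathcal C$ satisfy $\|x^k-x^\infty\|\asymp k^{-1/(p-2)}$.*

*Proof.* Parts 2 and 3 follow from Theorems 2.5, 3.1, and 3.4. The upper bound in part 1 follows from Theorem 2.4.

For $r\ge7$ and $n\ge r^4$, we have $\lfloor n/r^3\rfloor\ge\lfloor n^{1/4}\rfloor\ge n^{1/5}$ and $\lfloor(r-5)^2/4\rfloor\ge r^2/49$. Part 3 then gives the lower bound.

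For smaller ranks, replace $M,W,H$ by $\operatorname{diag}(M,1)$, $\operatorname{diag}(W,1)$, $\operatorname{diag}(H,1)$. This changes neither $f$ nor $\sigma$, so $\kappa(n+1,r+1)\ge\kappa(n,r)$. For $2\le r\le6$ and $n\ge r^4$, part 2 now gives $\kappa(n,r)\ge n-r+2\ge\sqrt n\ge n^{r^2/245}$. ∎

*Remark 3.1.* By Theorem 2.4 and [21, Theorem 2.9], every run on a matrix of size at most $n\times n$ that is covered by [21, Theorem 3.1] has error $O(k^{-a})$ with $a=(4rn)^{-O(r^2)}$. For $n\ge r^4$ and $r=2$ or $r\ge7$, parts 2 and 3 show that the best exponent $a$ valid for all such runs is $n^{-\Theta(r^2)}$.

## 4. Conclusions

At every fixed rank $r\ge2$, the worst KL exponent of NMF approaches one polynomially fast as the matrix grows. The Xu–Yin estimate is attained on explicit instances, and extrapolation within Assumption 1 does not change its order.

Three questions remain open: the constant in the exponent $\Theta(r^2)$, the behavior when $n$ is comparable to $r$, and whether exponents arbitrarily close to one occur at global minimizers for $2\le r\le6$.

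## Appendix A. Proofs of Lemma 2.3 and Theorem 2.5

### A.1. Proof of Lemma 2.3

We use three standard facts.

- **Łojasiewicz's inequality** (see [7]). For a polynomial $g$ and a closed ball, there is a $\theta_0<1$ such that $|g|^{\theta_0}=O(\|\nabla g\|)$ at the points of the ball where $|g|$ is small.
- **Semialgebraic Sard theorem** [5]. A polynomial has finitely many critical values on $\mathbb R^N$ and on a sphere.
- **Quantifier elimination** [3, Theorem 14.16]. Suppose a subset of $\mathbb R^{2+b}$ is described by $a$ polynomials of degree at most $e\ge2$. Then its projection to $\mathbb R^2$ is described by polynomials of degree $e^{O(b)}$, with an absolute implied constant. Their number is bounded in terms of $a,b,e$.

Let the ball be $\|x\|\le R$, and write $q_i(x)=\frac12x^\top Q_ix$ with $Q_i$ symmetric. Then $\nabla g(x)=L(q(x))x$, where $L(y)=\sum_i\partial_i\varphi(y)Q_i$ is affine in $y$. For a symmetric matrix $S$, put

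$$\Theta_S(u,x,y)=(u\varphi(y)-1)^2+x^\top\big(L(y)^2+S\big)x,\qquad\psi_S(u)=\min_{\|x\|\le R}\Theta_S(u,x,q(x)).$$

In particular,

$$\psi_0(u)=\min_{\|x\|\le R}\ (ug(x)-1)^2+\|\nabla g(x)\|^2. \tag{A.1}$$

**Claim A.1.** *The graph of $\psi_0$ is covered by the zero sets of finitely many nonzero polynomials of degree at most $\Delta=(2N)^{O(s)}$, with an absolute implied constant.*

*Proof of Claim A.1.* For $y\in\mathbb R^s$ and $\lambda=(\lambda_0,\dots,\lambda_s)$, let

$$K(y,\lambda)=2S+2L(y)^2+\lambda_0I+\sum_{i=1}^s\lambda_iQ_i.$$

Let $\Sigma_S$ be the set of $(u,z)\in\mathbb R^2$ for which the following system has a solution $(x,y,\lambda)$:

$$\begin{gathered}
y=q(x),\qquad\lambda_i=\partial_{y_i}\Theta_S\ \ (1\le i\le s),\qquad\lambda_0(\|x\|^2-R^2)=0,\\
K(y,\lambda)x=0,\qquad z=\Theta_S(u,x,y).
\end{gathered}\tag{A.2}$$

These are the Lagrange conditions for the problem defining $\psi_S(u)$, so $\Sigma_S$ contains the graph of $\psi_S$. By Sard's theorem, its vertical fibers are finite. Thus it has empty interior.

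The symmetric matrices of corank at least $2s+2$ form a semialgebraic set of codimension at least $2s+2$, while $(y,\lambda)$ has $2s+1$ coordinates. For $S$ outside a set of positive codimension, every $K(y,\lambda)$ therefore has corank at most $2s+1$. Fix such an $S$.

A symmetric matrix has a nonsingular principal submatrix of order equal to its rank. Hence at every solution of (A.2) there is an index set $I$ with

$$|I^c|\le2s+1,\qquad\det K_{II}\ne0,\qquad x_I=-K_{II}^{-1}K_{II^c}x_{I^c}.$$

Substitute this into (A.2) and clear denominators, keeping the condition $\det K_{II}\ne0$. We obtain a system of degree $O(N)$ in $u,z$ and at most $4s+2$ other variables.

Apply quantifier elimination for each $I$. It follows that $\Sigma_S$ is described by polynomials of degree at most $\Delta=(2N)^{O(s)}$, whose number is bounded independently of $S$. Since $\Sigma_S$ has empty interior, each of its points is a zero of one of the nonzero polynomials in this description.

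Now let $S\to0$ along a sequence of such matrices, so that $\psi_S\to\psi_0$ uniformly. Scale each polynomial to have a unit coefficient vector, and pass to a subsequence along which their number is constant and all of them converge. The limits are nonzero and have degree at most $\Delta$. Their product vanishes on the graph of $\psi_0$. ∎

In (A.1), either $|ug(x)-1|\ge\frac12$ or $\frac1{2|u|}\le|g(x)|\le\frac3{2|u|}$. Łojasiewicz's inequality therefore gives $\psi_0(u)\ge c|u|^{-2\theta_0}$ for large $|u|$. Since $\psi_0$ is semialgebraic, $\psi_0(u)\sim c'u^{-\alpha}$ as $u\to+\infty$, with $c'>0$ and $\alpha\le2\theta_0<2$.

One polynomial from Claim A.1 vanishes at $(u,\psi_0(u))$ for all large $u$. Two of its distinct monomials $u^iz^j$ and $u^{i'}z^{j'}$ must then have the same order of growth. Thus $\alpha=(i-i')/(j-j')$ has denominator at most $\Delta$, and so $\alpha\le2-1/\Delta$.

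The same argument applies as $u\to-\infty$. For small $g(x)\neq0$, taking $u=1/g(x)$ in (A.1) yields

$$\|\nabla g(x)\|^2\ge\psi_0(1/g(x))\ge c''|g(x)|^{2-1/\Delta}.$$

This proves the lemma with any $P\ge2\Delta$. ∎

### A.2. Proof of Theorem 2.5

The upper estimate follows the usual KL argument [1, 21], with a Lyapunov function as in [17]. The lower estimate uses Lemma 2.2(b).

**Descent estimates.** Put $a_0=0$ and

$$a_k=\tfrac12\big(L_1^k\|W^k-W^{k-1}\|^2+L_2^k\|H^k-H^{k-1}\|^2\big).$$

Under Assumption 1, inequality (2.8) of [21], summed over the two blocks, states that $f(x^{k-1})-f(x^k)\ge a_k-\delta^2a_{k-1}$. Hence $\Phi_k=E(x^k)+\frac{1+\delta^2}2a_k$ satisfies

$$\beta_k^2:=\Phi_{k-1}-\Phi_k\ge\tfrac{1-\delta^2}2(a_k+a_{k-1}),$$

where we take $\beta_k\ge0$.

Near $\bar x$, the $L_i^k$ are bounded above and away from zero, and $\nabla f$ is Lipschitz. The optimality conditions of the two projections give $\sigma(x^k)=O(\|x^k-x^{k-1}\|+\|x^{k-1}-x^{k-2}\|)$. As long as the iterates stay near $\bar x$, we therefore have

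$$\|x^k-x^{k-1}\|+\sigma(x^k)=O(\beta_k),\qquad\Phi_{k-1}\le E(x^k)+O(\beta_k^2). \tag{A.3}$$

**Upper estimate.** Suppose (1.2) holds with $\theta\in(\frac12,1)$. By (A.3), $\Phi_{k-1}^\theta=O(\beta_k)$. Concavity of $s^{1-\theta}$ and convexity of $s^{1-2\theta}$ give

$$\beta_k=O\big(\Phi_{k-1}^{1-\theta}-\Phi_k^{1-\theta}\big),\qquad\Phi_k^{1-2\theta}-\Phi_{k-1}^{1-2\theta}\ge c>0,$$

the latter while $\Phi_k>0$. The first relation bounds the length of the path by $O(E(x^0)^{1-\theta})$.

Since $\bar x$ is fixed by each projected step and projections are nonexpansive, we also have $\|x^k-\bar x\|=O(\|x^{k-1}-\bar x\|+\|x^{k-2}-\bar x\|)$. By induction, these two bounds keep the whole run in any prescribed neighborhood of $\bar x$ once $x^0$ is close enough. The run then converges, with

$$\Phi_k=O\big(k^{-1/(2\theta-1)}\big),\qquad\|x^k-x^\infty\|=O(\Phi_k^{1-\theta})=O\big(k^{-(1-\theta)/(2\theta-1)}\big). \tag{A.4}$$

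By Lemma 2.2(c), we may take $\theta=1-1/p$. By Lemma 2.2(a), $\rho(x^\infty)=0$, so $x^\infty$ is a rescaling of $\bar x$.

**Lower estimate.** Write $\rho_k=\rho(x^k)$. By Lemma 2.2(b), (A.3), and the Lipschitz continuity of $\rho$, there is a constant $K$ with

$$\Phi_{k-1}\le K(\beta_k^2+\rho_k^p),\qquad|\rho_k-\rho_{k-1}|\le K\beta_k.$$

Define

$$u_k=\rho_k-K\sqrt{8K\Phi_k}.$$

Call step $k$ *fast* if $\beta_k^2\ge\rho_k^p$, and *slow* otherwise. At a fast step, $\Phi_{k-1}\le2K\beta_k^2$. Thus $\sqrt{\Phi_{k-1}}-\sqrt{\Phi_k}\ge\beta_k/\sqrt{8K}$, and $u_k\ge u_{k-1}$.

At a slow step, $\Phi_k\le\Phi_{k-1}\le2K\rho_k^p$. Since $p>2$, this gives $u_k\ge\rho_k/2$ in a small enough neighborhood. Hence, at a slow step,

$$\Phi_{k-1}\le2K(2u_k)^p,\qquad u_k\ge u_{k-1}-K\beta_k. \tag{A.5}$$

We next show that $u_1>0$ when $x^0=\bar x+tv+y\in\mathcal C$ and $\eta$ is small. The first iteration has no extrapolation. It sets the coordinates in $Z$ to zero, which moves them by at most $\eta t$. By (2.2), at any point $\bar x+tv+O(\eta t)$, the other partial derivatives are $O(\eta t)$. Applying this to the two blocks in turn gives $\|x^1-x^0\|=O(\eta t)$.

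Taylor's formula and (2.2) now give $\Phi_1=O(\eta^2t^2+t^3)=O(\eta^2t^2)$. Since $\bar x+tv$ is normalized, $\rho_1\ge t\|v\|-O(\eta t)$. Therefore $u_1>0$ for small $\eta$.

Let $0<\tau\le u_1/2$, and suppose that $u_N\le\tau$ for some $N\geq1$. Let $N_0\in[1,N)$ be the last index with $u_{N_0}\ge2\tau$, and let $\mathcal S$ be the set of slow steps in $(N_0,N]$. This set is nonempty, because fast steps do not decrease $u$.

Applying (A.5) at the first element of $\mathcal S$ gives $\sum_{k\in\mathcal S}\beta_k^2\le2K(4\tau)^p$. By the Cauchy–Schwarz inequality,

$$\tau\le u_{N_0}-u_N\le K\sum_{k\in\mathcal S}\beta_k\le K\sqrt{2KN(4\tau)^p}.$$

Thus $N\ge c\tau^{2-p}$. It follows that $\rho_k\ge u_k\ge c'k^{-1/(p-2)}$ for all large $k$.

Finally, $\rho_k=O(\|x^k-x^\infty\|)$ and $\rho_k^p=O(E(x^k))$. Together with (A.4), these prove both two-sided estimates. If (1.2) held with some $\theta<1-1/p$, we could assume $\theta>\frac12$, and (A.4) would contradict the lower estimate. The KL exponent is therefore exactly $1-1/p$. ∎
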